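# Two Local Iterations Rule Out Learning-Rate Acceleration: Limits of Predetermined Schedules for FedFog

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FedFog algorithm keeps one learning rate for all $L$ local iterations of a global round. We determine how much can be gained by choosing these rates optimally in advance, for smooth strongly convex losses with a large condition number $\kappa$. We consider identical users with exact gradients, so our lower bounds also hold for any larger problem class.

For $L=1$, the silver schedule is known to reduce the distance to the optimum by a factor $\varepsilon$ in $O(\kappa^{0.787}\ln(1/\varepsilon))$ rounds. We prove that for every $L\ge2$, every deterministic schedule of positive rates needs $\Omega((\kappa/L)\ln(1/\varepsilon))$ rounds in the worst case. A constant rate matches this order. We then find the gain that remains. As $\kappa\to\infty$ and then $L\to\infty$, the best schedule is faster than the best constant rate by the factor
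$$1+(1+o(1))\Big(\frac{\ln L}{2L}\Big)^2 .$$
An explicit pair of alternating rates attains this factor.

## I. Introduction

The training time of federated learning (FL) over a wireless network depends on the delay of a round and on the number of rounds. In FedFog, Nguyen *et al.* [1] reduce the delay by allocating bandwidth, power and CPU frequency. The number of rounds is governed by the learning rates. As in federated averaging [2], each user performs $L$ local iterations in round $g$, all with the same rate $\eta^g$.

For a decaying schedule, [1, Theorem 1] bounds the squared distance to the optimum after $G$ rounds. That bound is at least $(1+G/(64\kappa))^{-2}$ times the initial value, even without noise or heterogeneity. Recent work shows that irregular schedules accelerate gradient descent (GD) polynomially. This paper asks how far such schedules can improve FedFog.

### A. Related Works

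**Lower bounds for FL.** The bounds for federated averaging in [3]–[5] assume a fixed learning rate. Karimireddy *et al.* [6] allow round-dependent rates up to the inverse strong convexity constant, and their lower bound comes from heterogeneous data.

**Acceleration by learning rates.** On quadratics, Young's schedule [7] needs $O(\sqrt\kappa\ln(1/\varepsilon))$ rounds, even when each rate is repeated. For general convex losses, periodic long steps improve the constant [8]. For strongly convex losses, the silver schedule of Altschuler and Parrilo [9, Theorem 1.1] needs $O(\kappa^{\varsigma}\ln(1/\varepsilon))$ iterations, where $\varsigma=\log_{1+\sqrt2}2<0.787$.

**Limits of such acceleration.** Ma and Chen [10] built hard convex losses by moving the trajectory to a new orthogonal direction at selected long steps and multiplying the resulting factors. After further progress in [11], [12], Jeong and Hong [13] showed that the silver rate is sharp. For FedFog, this gives $GL=\Omega(\kappa^{\varsigma}\ln(1/\varepsilon))$.

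### B. Research Gap and Main Contributions

For $L\ge2$, these results leave a polynomial gap between $\kappa^{\varsigma}/L$ and $\kappa/L$ rounds. For predetermined positive schedules, identical users and exact gradients, we prove the following.

- For every $L\ge2$ and large $\kappa$, the order $\kappa/L$ cannot be improved, however large the rates are (Theorem 1). In particular, two local iterations need polynomially more rounds than one.
- For $\kappa\ge25L^2$, two alternating rates beat every constant rate. We compute their worst case exactly (Theorem 2).
- As $\kappa\to\infty$ and then $L\to\infty$, their advantage is optimal, including its leading constant (Theorem 3).

We borrow the chaining of orthogonal directions from [10]. The factors in [10], evaluated at two equal long steps, already suggest Theorem 1. They give no growth for rates close to the best constant rate, and these rates decide Theorem 3. Our main new tools are a construction with a continuum of curvatures (Lemma 2) and an exact transfer of an oscillation into a slowly decaying direction (Lemma 6). The latter resembles the self-stabilization mechanism of [14].

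*Paper Organization and Mathematical Notations:* Section II gives the model, Section III rules out acceleration, and Section IV finds the remaining gain. Section V concludes, and the appendices contain the proofs. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $x_+=\max\{x,0\}$ and $\ln^-x=(-\ln x)_+$.

## II. Preliminaries and Definitions

### A. Federated Learning Model

In round $g$, every user starts from the global model $\mathbf w^g$ and takes $L$ gradient steps with rate $\eta^g$. The fog servers and the cloud then set $\mathbf w^{g+1}$ to the average of the local models.

**Assumption 1.** All users have the same loss $F$ and compute exact gradients. The loss is $\lambda$-strongly convex and $\mu$-smooth, with minimizer $\mathbf w^*$ and $\kappa=\mu/\lambda$.

**Assumption 2.** The rates $\eta^0,\dots,\eta^{G-1}>0$ are deterministic and fixed before training. They may depend on $\lambda,\mu,L$ and $G$.

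**Remark 1.** Assumption 1 is the case of [1] with zero variance and zero heterogeneity. Our lower bounds therefore limit every guarantee that covers this case. Theorem 2 is claimed only under Assumption 1.

### B. Performance Measure

**Definition 1.** The *contraction factor* of a schedule is
$$\rho=\sup\frac{\|\mathbf w^G-\mathbf w^*\|}{\|\mathbf w^0-\mathbf w^*\|},$$
where the supremum is over all finite dimensions, losses and initial models. The *optimal speed* is
$$V_L(\kappa)=\sup_{G,\ \eta^0,\dots,\eta^{G-1}}\frac{\kappa\ln(1/\rho)}{2GL}.$$

The best constant rate, $2/(\mu+\lambda)$, has $\rho=((\kappa-1)/(\kappa+1))^{GL}$. Its speed tends to $1$ as $\kappa\to\infty$.

We normalize $\mu=1$ and $\mathbf w^*=0$, so that $\lambda=1/\kappa$. FedFog then consists of $N=GL$ steps
$$x_{k+1}=x_k-h_k\nabla F(x_k),\qquad h_k=\eta^{\lfloor k/L\rfloor}.$$
We extend the schedule periodically to all $k\ge0$. In the lower bounds we assume $\kappa\ge16$ throughout.

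## III. Lower Bound on the Number of Global Rounds

### A. Design of the Hard Losses

We prescribe a trajectory and obtain the loss by smooth convex interpolation, as in [15].

**Definition 2.** A *track* is a sequence of triples $(u_k,y_k,p_k)_{k\ge0}$, with $u_k,y_k$ in a real Hilbert space and $p_k\in\mathbb R$, such that $x_k=u_k+y_k$ satisfies
$$x_{k+1}=x_k-h_k(u_k+\lambda y_k).\tag{1}$$
An additional index $*$ carries the zero triple. The *gaps* of the track are
$$D_{ij}=p_j-p_i-\langle y_i,u_j-u_i\rangle .$$
For $1\le s<t$, a *link from $s$ to $t$ with gain* $\Gamma>0$ is a track whose triples vanish before time $s$ and whose gaps satisfy
$$D_{ij}\ge\Gamma\,\mathbf 1[i=t]-\mathbf 1[i=s]\qquad\text{for all }i\ne j,\text{ including }*.$$

A finite part of a track with nonnegative gaps is a true GD trajectory. A link violates this condition at time $s$ and has slack at time $t$. The slack can absorb the violation of the next link.

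**Lemma 1.** Links from $s$ to $t$ and from $t$ to $t'$, with gains $\Gamma$ and $\Gamma'$, yield a link from $s$ to $t'$ with gain $\Gamma\Gamma'$. Every link from $s$ to $s+N$ has gain at most $\rho^2$.

**Lemma 2.** Let $I\subseteq[\lambda+\nu,1-\nu]$ be an interval of length $\nu$, and let $s\ge1$. There is a single track that is a link from $s$ to $t$ with gain $c\,\nu^6d^{-4}h_s^2\Pi^2$ for all $t>s$ and $d,\Pi>0$ such that:

1. $1/h_{t-1}$ and $1/h_t$ lie within distance $d$ of every point of $I$;
2. $\prod_{s<k<t}|1-h_k\xi|\ge\Pi$ for $\xi$ in at least half of $I$, by measure.

We will often average over the curvature $\xi$. If $\xi$ is uniform on $[\nu,(1+\theta)\nu]$ with $0<\theta\le1$, then
$$\mathbb E\ln^-|1-h\xi|\le\frac{32}{\theta}\min\{\nu h,1\}.\tag{2}$$
Indeed, the integrand is at most $4\nu h$ when $\nu h\le1/4$. Otherwise the mean is at most $2/(\theta\nu h)$, because $\int_{\mathbb R}\ln^-|z|\,dz=2$.

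Now let $\lambda\le\nu\le1/4$, $\nu\tau\le1$ and $h_s,h_{t-1},h_t\ge\tau$. Apply Lemma 2 with $I=[2\nu,3\nu]$ and $d=3/\tau$, choosing $\Pi$ by (2) and Markov's inequality. This gives a *slow link* from $s$ to $t$ with gain
$$c(\nu\tau)^6\exp\Big(-C\nu\sum_{s<k<t}\min\{h_k,\kappa\}\Big).\tag{3}$$

### B. Convergence Analysis

Chaining links around one period shows that a convergent schedule makes little use of long steps.

**Lemma 3.** There are absolute constants $\tau_0,\kappa_0$ such that, if $L\ge2$, $\kappa\ge\kappa_0$ and $\rho<1$, then
$$S:=\sum_{k<N}\min\{h_k,\kappa\}\le2\tau_0N,$$
$$S':=\sum_{k<N:\,h_k\ge\tau_0}\min\{h_k,\kappa\}\le CN\Big(\frac1{\ln\kappa}+2^{-L}\Big).$$

**Theorem 1.** Let Assumptions 1 and 2 hold, with $L\ge2$ and $\kappa\ge\kappa_0$. Every schedule satisfies
$$\rho\ge\exp(-CGL/\kappa).$$

*Proof.* We may assume $\rho<1$. Consider $F(x)=\xi x^2/2$ with $\xi$ uniform on $[\lambda,2\lambda]$. By (2),
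$$\ln\rho\ge\sum_{k<N}\mathbb E\ln|1-h_k\xi|\ge-32\lambda S .$$
Lemma 3 completes the proof. ∎

**Remark 2.** For $L\ge2$ and $\kappa\ge\kappa_0$, the least number of rounds giving $\rho\le\varepsilon\le1/2$ is therefore $\Theta(\lceil(\kappa/L)\ln(1/\varepsilon)\rceil)$. By [9], for large $\kappa$, every choice $2\le L\le\kappa^{0.21}$ needs more rounds than $L=1$.

## IV. Optimal Gain over a Constant Learning Rate

### A. Proposed Alternating Schedule

**Theorem 2.** Let Assumption 1 hold, with $L\ge2$ and $\kappa\ge25L^2$. Let $a>0$ solve $ae^a=L$. The two-round schedule
$$\eta^0=\frac{1+e^{-a/L}}{\mu+\lambda e^{-a/L}},\qquad \eta^1=\frac{1+e^{a/L}}{\mu+\lambda e^{a/L}}$$
has contraction factor exactly
$$\rho=\left[\frac{(\kappa-1)^2}{\kappa^2+2\kappa\cosh(a/L)+1}\right]^{L}.$$

*Proof.* See Appendix B. ∎

As $\kappa\to\infty$, the speed of this schedule tends to $\cosh^2(a/(2L))$. This is about $1.046$ for $L=2$, and about $1.003$ for the value $L=20$ used in [1].

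### B. Matching Converse

From now on, $L$ exceeds a large absolute constant, $\kappa$ is sufficiently large in terms of $L$, and $\rho<1$. Put
$$\ell=\ln L,\qquad T=50\ell,\qquad n=\lceil\ell\rceil,\qquad a_g=L\ln(\eta^g-1),$$
with $a_g=-\infty$ if $\eta^g\le1$. For $\eta^g>1$, the number $a_g$ is the logarithmic growth during round $g$ of an oscillation of curvature $1$. For an interval $R$ of rounds, let $a(R)=\sum_{g\in R}a_g$.

**Definition 3.** An *amplifier* is a link from $s$ to $t$ with gain at least $L^{31}$ and $h_{s-1},h_s,h_t\ge1$. An interval of rounds *contains* it if $s$ and $t$ are steps of these rounds.

**Lemma 4.** Among disjoint intervals of rounds in one period, at most $G/L^4$ contain an amplifier.

**Lemma 5.** Every interval $R$ of at most $L^2$ rounds with $a(R)\ge T$ contains an amplifier.

**Lemma 6.** Let $W$ be an interval of $n$ rounds that contains no amplifier. Suppose that $|a_g|\le2T$ on $W$ and on the next $n^3$ rounds. Then every family of disjoint intervals $R_1,R_2,\ldots\subseteq W$ satisfies
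$$\sum_i\big(a(R_i)-\ell\big)\le Cn\sqrt\ell .$$

These lemmas explain the size of the gain. Near the constant rate, $\eta^g\approx2+a_g/L+a_g^2/(2L^2)$. Lemma 5 prevents the linear term from contributing on average, and Lemma 6 limits $|a_g|$ to about $\ln L$.

**Theorem 3.** Let Assumptions 1 and 2 hold. For every sufficiently large $L$ there is $\kappa_1(L)$ such that, for $\kappa\ge\kappa_1(L)$,
$$V_L(\kappa)\le1+\frac{(\ln L)^2+C(\ln L)^{3/2}}{4L^2}.$$

*Proof.* See Appendix D. ∎

In Theorem 2, $a\ge\ln L-\ln\ln L$ for $L\ge3$. Together with $\cosh^2x\ge1+x^2$, this gives our main conclusion.

**Corollary 1.** Under Assumptions 1 and 2, both $\liminf_{\kappa\to\infty}V_L(\kappa)$ and $\limsup_{\kappa\to\infty}V_L(\kappa)$ equal
$$1+\big(1+O((\ln L)^{-1/2})\big)\Big(\frac{\ln L}{2L}\Big)^2\qquad\text{as }L\to\infty .$$

## V. Conclusion

Using each learning rate twice removes the polynomial acceleration that predetermined schedules give to GD. For identical users with exact gradients, the remaining relative gain is asymptotically $(\ln L/(2L))^2$. A better dependence on $\kappa$ for FedFog must therefore come from features outside our model, such as momentum, a separate server rate, or rates that are adaptive, random or changed within a round.

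The thresholds in Theorem 3 are large, and we have not optimized them. The exact optimal speed for a fixed small $L$ remains open.

## Appendix A: Proof of Lemmas 1–3

### A. Proof of Lemma 1

Gaps add under orthogonal direct sums of tracks. Multiplying the vectors by $\sqrt\Gamma$ and the numbers $p_k$ by $\Gamma$ multiplies all gaps by $\Gamma$. The direct sum of the first link with the second, scaled in this way, proves the first claim.

Next, suppose that all gaps are nonnegative on a finite index set containing $*$. On the span of the corresponding vectors, define
$$\psi(y)=\max_j\{\langle u_j,y\rangle-p_j\},\qquad f(x)=\min_y\{\psi(y)+\tfrac12\|x-y\|^2\}.$$
The inequalities $D_{ij}\ge0$ give $u_i\in\partial\psi(y_i)$. The Moreau envelope $f$ is convex and $1$-smooth, and $\nabla f(x_i)=u_i$. Hence
$$F=\tfrac\lambda2\|\cdot\|^2+(1-\lambda)f\tag{A.1}$$
is an admissible loss with minimizer $0$ and $\nabla F(x_i)=u_i+\lambda y_i$.

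Given a link from $s$ to $s+N$ with gain $\Gamma$, compose $M$ shifted copies and put $t=s+MN$. The points $x_{s+1},\dots,x_t$ form a GD trajectory, and $\|x_{s+1}\|$ does not depend on $M$. This trajectory contains $M-1$ full periods and $N-1$ other steps. Thus $\|x_t\|\le K\rho^{M-1}$ with $K$ independent of $M$. On the other hand,
$$\|x_t\|^2\ge4\langle u_t,y_t\rangle=4(D_{t*}+D_{*t})\ge4\Gamma^M .$$
Letting $M\to\infty$ gives $\Gamma\le\rho^2$. ∎

### B. Proof of Lemma 2

We first prove a sublevel estimate of van der Corput type. Let $Q\neq0$ be a polynomial with only real roots, one of which lies within $d$ of every point of $I$. Then
$$\big|\{\xi\in I:\ |\ln|Q(\xi)||\le\delta\}\big|\le16d\sqrt\delta .\tag{A.2}$$
Suppose that $(\ln|Q|)''\le-1/d_1^2$ on some interval. By concavity, the set in (A.2) meets it in at most two intervals. Comparing the midpoint with the endpoints bounds the length of each by $4d_1\sqrt\delta$.

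Now $(\ln|Q|)''=-\sum(\xi-\text{root})^{-2}$. If $I$ contains no root, take $d_1=d$. Otherwise, cut $I$ at the roots and take $d_1$ to be the length of each piece. These lengths sum to $\nu\le2d$, which proves (A.2).

For $\xi\in I$, let $b=(\xi-\lambda)/(1-\lambda)\in[\nu,1-\nu]$ and $\beta=(1-b)/b$. Define a scalar track that vanishes before $s$ by
$$(u_s,y_s,p_s)=(-1,1,\beta),\qquad u_k=bx_k,\quad y_k=\beta u_k,\quad p_k=\tfrac\beta2u_k^2\quad(k>s).\tag{A.3}$$
By (1), $x_k=(1-\lambda)h_s\prod_{s<i<k}(1-h_i\xi)$ for $k>s$. For $i,j\ne s$, direct calculation gives
$$D_{ij}=\tfrac\beta2(u_i-u_j)^2\ge\tfrac\nu4(x_i-x_j)^2,\qquad D_{is}=\tfrac\beta2\big((u_i+1)^2+1\big)\ge\tfrac\nu8x_i^2,\tag{A.4}$$
$$D_{sj}=\tfrac\beta2u_j^2-u_j-\beta-1\ge-2/\nu .$$

Regard $u_k,y_k$ as functions in $L^2(I)$ with the uniform probability measure, and average $p_k$ over $\xi$. The gaps of this track are the averages of the scalar gaps.

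Let $j>s$ with $j\ne t$. Then $x_j/x_t$ or its reciprocal is a polynomial in $\xi$ with only real roots, one of which is $1/h_t$ or $1/h_{t-1}$. Apply (A.2) with $\delta=(\nu/(64d))^2$. Outside a quarter of $I$, we get $|x_j-x_t|\ge\delta|x_t|/2$. The same bound holds for $j\le s$ and for $j=*$, where $x_j=0$.

Condition 2 and (A.4) now give $D_{tj}\ge c\nu\delta^2h_s^2\Pi^2$ for all $j\ne t$. Scaling the gaps by $\nu/2$ completes the proof. ∎

### C. Proof of Lemma 3

Let $2^{12}\le\tau\le\kappa/4$ and $\nu=\max\{\lambda,\tau^{-1-L/12}\}$, so that $\nu\tau\le1/4$. Call a round *long* if its rate is at least $\tau$. Let $N_\tau$ be the number of steps per period in long rounds. If $N_\tau>0$, we link the second step of each long round to the second step of the next.

*Case $L\ge3$.* Lemma 2 with $I=[1/2,3/4]$ links consecutive steps of a long round with gain $c\tau^2$. Use $L-2$ such links, followed by a slow link (3). Apart from the exponential factor in (3), the gain is at least
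$$(c\tau^2)^{L-2}\,c\,\tau^{-L/2}\ge(c\tau^{1/6})^L .$$

*Case $L=2$.* Let $s$ and $t$ be the two second steps. By (2), there is $\xi\in[2\nu,3\nu]$, different from every $1/h_k$, such that
$$\Pi:=\prod_{s<k<t}|1-h_k\xi|\ge\exp\Big(-C\nu\sum_{s<k<t}\min\{h_k,\kappa\}\Big).$$
Take two scalar tracks of the form (A.3). When $x_k>0$, both use the curvature $\xi$. When $x_k<0$, and at time $s$, they use the curvatures $1/2$ and $1/4$, respectively.

In each track, $u$ and $y$ are increasing functions of $x$ away from time $s$, with slopes at least $\nu$ and $1/2$. Hence, for $i,j\ne s$,
$$D_{ij}=\int_{u_i}^{u_j}(y-y_i)\,du\ge\tfrac\nu4(x_i-x_j)^2 .$$
The bound $D_{is}\ge\nu x_i^2/8$ follows from (A.4) if $x_i\le0$, and from $D_{is}=p_s+p_i+y_i$ if $x_i>0$. Since $p_s\le4$ and every $\beta\ge1$, we also have $D_{sj}\ge-6$.

Consider the direct sum of the two tracks. Both coordinates are positive at the start of every round after $s$, because rounds are of two types:

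- If $h\xi<1$, each step multiplies both coordinates by $1-h\xi$.
- If $h\xi>1$, the first step multiplies both by $1-h\xi<0$. The second makes them positive and multiplies their ratio by $(h/2-1)/(h/4-1)>2$.

Rounds that are not long have the first type, so the coordinates are equal at time $t$. Every other $x_j$ is therefore a nonpositive multiple of $x_t$, or has coordinate ratio above $2$, or is a multiple of $x_t$ by a factor outside $(1-\tau\xi,(1-\tau\xi)^{-1})$. In all cases $\|x_j-x_t\|\ge c\nu\tau\|x_t\|$. The gain is thus at least $c\nu^3\tau^4\Pi^2\ge c\tau^{1/2}\Pi^2$.

*Summation.* In both cases, Lemma 1 gives $(c\tau^{1/6})^{N_\tau}e^{-C\nu S}\le1$. For $\tau$ above an absolute constant,
$$N_\tau\le CS\,\frac{\lambda+\tau^{-1-L/12}}{\ln\tau}.$$
Since $N_\tau$ is nonincreasing, for $\kappa\ge8\tau_0$ we obtain
$$S'=\tau_0N_{\tau_0}+\int_{\tau_0}^{\kappa}N_\tau\,d\tau\le\tau_0N_{\tau_0}+9\int_{\tau_0}^{\kappa/4}N_\tau\,d\tau\le CS\Big(\frac1{\ln\kappa}+\tau_0^{-L/12}\Big).$$
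Here $C$ does not depend on $\tau_0$. Choose $\tau_0\ge2^{12}$ and $\kappa_0$ so large that $S'\le S/2$. Then $S\le\tau_0N+S'$ gives both claims. ∎

## Appendix B: Proof of Theorem 2

Let $\theta=a/L=e^{-a}<1/2$. Put $q_k=e^{-\theta}$ in the first round and $q_k=e^{\theta}$ in the second, so that $q_k\in[1/2,2]$. Then
$$\sigma_k:=1-\lambda h_k=\frac{1-\lambda}{1+\lambda q_k},\qquad h_k-1=\sigma_kq_k,\qquad \frac1{\sigma_k}\le1+\delta,\quad\delta:=\frac3{\kappa-1}.$$
The claimed value of $\rho$ is $\prod_{k<2L}\sigma_k$, and $F(x)=\lambda x^2/2$ attains it. For the upper bound we use a potential built from consecutive iterates, in the spirit of [16].

Write $F$ as in (A.1), with $f$ convex, $1$-smooth and $f(0)=0$. Set
$$u_k=\nabla f(x_k),\qquad y_k=x_k-u_k,\qquad b_k=\langle u_k,y_k\rangle,$$
$$\chi_k=f(x_k)-\tfrac12\|u_k\|^2,\qquad p_k=b_k-\chi_k .$$
The standard inequality $f(x_i)\ge f(x_j)+\langle u_j,x_i-x_j\rangle+\frac12\|u_i-u_j\|^2$ becomes $\langle u_j,y_i\rangle\le\chi_i+p_j$. Applying it with the minimizer gives $\chi_k,p_k\ge0$.

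Divide the vectors at time $k$ by $\prod_{i<k}\sigma_i$, and divide $b_k,\chi_k,p_k$ by its square. Keeping the same names, we have
$$x_{k+1}=y_k-q_ku_k,\qquad d_k:=y_k-y_{k+1}=u_{k+1}+q_ku_k .$$
The two inequalities between consecutive iterates yield
$$\langle u_{k+1},d_k\rangle\le\chi_k-\chi_{k+1}+\delta b_k,\qquad\langle u_k,d_k\rangle\ge\chi_k-\chi_{k+1}-\delta b_k .$$
With $t=(\theta-1+q_k)/(1+q_k)\in[0,1]$, it follows that
$$\begin{aligned}\|u_{k+1}\|^2-q_k^2\|u_k\|^2&=(1+t)\langle u_{k+1},d_k\rangle-q_k(1-t)\langle u_k,d_k\rangle-t\|d_k\|^2\\&\le\theta(\chi_k-\chi_{k+1})+4\delta b_k .\end{aligned}\tag{B.1}$$

Define
$$H_k=\prod_{i<k}q_i^{-2}-1\in[0,e^{2a}-1],\qquad E_k=\|x_k\|^2+H_k\big(\|u_k\|^2+\theta\chi_k\big).$$
We have $q_k^2H_{k+1}-H_k=1-q_k^2$ and
$$\|x_{k+1}\|^2=\|x_k\|^2-2(1+q_k)b_k+(q_k^2-1)\|u_k\|^2 .$$
Combining these identities with (B.1) gives
$$E_{k+1}-E_k\le-2(1+q_k)b_k+\theta(H_{k+1}-H_k)\chi_k+4\delta H_{k+1}b_k .$$

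Here $\theta(H_{k+1}-H_k)\le2\theta^2e^{2a}=2$ and $0\le\chi_k\le b_k$. Also $e^{2a}=L^2/a^2\le2L^2$, so $4\delta H_{k+1}\le1\le2q_k$. Thus $E_k$ is nonincreasing. Since $H_0=H_{2L}=0$, the rescaled iterates satisfy $\|x_{2L}\|\le\|x_0\|$. ∎

## Appendix C: Proof of Lemmas 4–6

### A. Proof of Lemma 4

Suppose that $M\ge1$ of the intervals contain amplifiers. Join these amplifiers cyclically by slow links (3) with $\tau=1$ and $\nu=L^{-5}$. Lemmas 1 and 3 give $(cL)^M\exp(-CG/L^4)\le1$. For large $L$, this implies $M\le G/L^4$. ∎

### B. Proof of Lemma 5

Shrink $R$ until it is minimal with $a(R)\ge T$. Every nonempty proper prefix or suffix then has sum in $(0,T)$. Hence every $a_g>-T$, and all rates in $R$ are at least $3/2$.

Let $s$ be the second step of $R$ and $t$ its last step. The first and last rounds have $a_g\le a(R)$, so
$$\sum_{s<k<t}\ln(h_k-1)\ge(1-3/L)\,a(R)\ge T/2 .$$
Take $\nu=L^{-3}$ and $I=[1-2\nu,1-\nu]$. On $I$ we have $h_k\xi-1\ge(1-6\nu)(h_k-1)$, and there are at most $L^3$ steps. Lemma 2 applies with $d=1$ and $\Pi=cL^{25}$. The gain is at least $cL^{32}\ge L^{31}$. ∎

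### C. Proof of Lemma 6

All rates under consideration lie in $[3/2,3]$. Let $k_1$ be the time at which the $n^3$ additional rounds end. Put $m=\lfloor L/\sqrt\ell\rfloor$, and call the first $m$ steps of a round its *port*.

**Step 1: trimming.** Remove the first and last rounds of $W$ from the intervals. Replace each interval by a subinterval maximizing $\sum(a_g-200\sqrt\ell)$, and discard empty intervals. This decreases $\sum_i(a(R_i)-\ell)$ by at most $Cn\sqrt\ell$. If no interval remains, we are done. Otherwise, every prefix and suffix of each remaining interval has average at least $200\sqrt\ell$.

Fix one such interval $R$, with first round $g$. Let $g'$ be the first round of the next interval, or the last round of $W$ if there is none. In Steps 2–4 we construct a planar sequence of triples, up to time $k_1$, that obeys (1) with $\lambda$ replaced by $0$. Its gaps will satisfy, for $i\ne j$,
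$$\begin{gathered}D_{ij}\ge\Gamma_R\,\mathbf 1[i\in\mathrm{port}(g')]-\mathbf 1[i\in\mathrm{port}(g)],\\ \ln\Gamma_R=2(a(R)-\ell)-C\sqrt\ell\,(g'-g).\end{gathered}\tag{C.1}$$

**Step 2: parameters.** Let $h$ be the rate in the last round of $R$. Put
$$\nu=1/L,\qquad\alpha=h-2-2\nu,\qquad m'=\big\lceil\sqrt{m/\alpha}\,\big\rceil .$$
Then $100/m\le\alpha\le C\ell/L$. Consequently $\alpha m'\ge10$, $m'\le m/10+1$ and $m\le\alpha m'^2\le2m$.

By the intermediate value theorem, there is $\varphi\in(\pi,3\pi/2)$ with
$$\omega:=\tan\frac{\varphi}{2m'}=\frac{\alpha|\sin\varphi|}{h}.$$
We have $1/m'\le\omega\le3/m'$. Set
$$r=\frac{\alpha}{2\omega}=\frac h{2|\sin\varphi|}\ge1,\qquad\beta=\frac h2-1+\frac r\omega .$$
Then $m/18\le r/\omega\le m$.

Define a quadratic function and a convex set by
$$P(u)=\tfrac\nu2(u^{(1)})^2+\tfrac\beta2(u^{(2)})^2,\qquad\mathcal K=\{u:\ u^{(2)}\le\omega(1-|u^{(1)}|)\}.$$
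All our triples will have $u_k\in\mathcal K$ and $p_k=P(u_k)$. Call time $i$ *regular* if $y_i-\nabla P(u_i)$ lies in the normal cone of $\mathcal K$ at $u_i$. At a regular time,
$$D_{ij}\ge P(u_j-u_i)\ge0\qquad\text{for all }j.\tag{C.2}$$

**Step 3: the trajectory.** Write
$$x_k=((-1)^kX_k,z_k),\qquad u_k=((-1)^kU_k,v_k),\qquad y_k=((-1)^kY_k,Z_k).$$
The dynamics become $X_k+X_{k+1}=h_kU_k$ and $z_k-z_{k+1}=h_kv_k$. All triples vanish before $R$. Let $k_0$ be the time $m$ steps before the end of $R$. There are three phases.

*Growth.* Before time $k_0$, let the second coordinates vanish and set $Y_k=\nu U_k-\gamma\mathbf 1[k\in\mathrm{port}(g)]$. Then
$$X_{k+1}=\Big(\frac{h_k}{1+\nu}-1\Big)X_k+\frac{h_k\gamma}{1+\nu}\,\mathbf 1[k\in\mathrm{port}(g)].$$
Choose $\gamma>0$ so that $X_{k_0}=h/2$.

In any round $\tilde g$, the logarithm of the multiplier lies in $[(a_{\tilde g}-4)/L,\,a_{\tilde g}/L]$. Omitting $m$ steps therefore removes at most $100\sqrt\ell$ from the logarithmic growth. Since $X\ge m\gamma$ at the end of the port,
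$$e^{-C\ell|R|}\le\gamma\le m^{-1}\exp\big(-a(R)+C\sqrt\ell\,|R|\big).\tag{C.3}$$

In this phase, $X_k$ is monotone within each round and increases in the first and last rounds. The suffix property from Step 1 gives $X_k\le h/4$ at the start of every round of $R$. Hence $0\le U_k=(X_k+X_{k+1})/h_k\le1$, and so $u_k\in\mathcal K$. Times outside the port are regular. For $i$ in the port, completing the square gives
$$D_{ij}\ge-\gamma^2/(2\nu).\tag{C.4}$$

*Transfer.* For $0\le j\le m'$, follow the circular arc
$$X_{k_0+j}=\frac h2+r\sin\frac{j\varphi}{m'},\qquad z_{k_0+j}=r\Big(1-\cos\frac{j\varphi}{m'}\Big).$$
It ends with $X=0$ and $r\le z\le2r$, and $X>0$ before its end. With $\bar z=(z_k+z_{k+1})/2$, the addition formulas give
$$z_{k+1}-z_k=\omega(X_k+X_{k+1}-h),\qquad X_{k+1}-X_k=\alpha-2\omega\bar z .$$
The first identity says that $v_k=\omega(1-U_k)$, so $u_k$ lies on the boundary of $\mathcal K$. Put $\zeta=\bar z-r(1-U_k)$. Then
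$$Y_k=\Big(\frac h2-1\Big)U_k-\frac\alpha2+\omega\bar z=\nu U_k+\omega\zeta,$$
$$Z_k=\bar z+\Big(\frac h2-1\Big)v_k=\beta v_k+\zeta .$$
If $U_k\ge1$, then clearly $\zeta\ge0$. If $U_k<1$, the middle angle of the step lies in $(\pi,3\pi/2)$, so $\bar z\ge r$ and again $\zeta\ge0$. Since $((-1)^k\omega,1)$ is an outward normal, these times are regular.

*Decay.* After the arc, let the first coordinates vanish and set $v_k=\min\{\omega,z_k/(1+\beta)\}$. These times are regular, because $(0,1)$ is an outward normal at the apex $(0,\omega)$.

While $v_k=\omega$, we have $z_k>r$, and $z_k$ decreases by $h\omega\ge2\omega$ per step. This lasts at most $m/2+1$ steps. It therefore ends before the last step of $R$, with $z\ge r-3\omega\ge1/2$. Afterwards,
$$z_{k+1}=\Big(1-\frac{h_k}{1+\beta}\Big)z_k,\qquad v_k=\frac{z_k}{1+\beta}.\tag{C.5}$$

**Step 4: the gain.** Let $i\in\mathrm{port}(g')$. By (C.5) and $\beta\ge m/18$,
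$$z_i\ge\exp\big(-C\sqrt\ell\,(g'-g)\big).$$
We claim that, for every $j\ne i$,
$$|v_j-v_i|+\omega U_j\ge v_i/(1+\beta).$$
This is immediate if $v_j=0$ or if (C.5) holds at time $j$. At all other times $v_j+\omega U_j=\omega\ge v_{i-1}$, which also proves the claim.

Since $1/\beta+\omega^2/\nu\le C\ell/m$, the Cauchy–Schwarz inequality and (C.2) give
$$D_{ij}\ge\frac{c\,z_i^2}{\ell m^3}.$$
Scale all gaps by $2\nu/\gamma^2$. By (C.4), the violation on $\mathrm{port}(g)$ is then at most $1$. By (C.3), the slack on $\mathrm{port}(g')$ is at least
$$\frac{c}{\ell mL}\exp\big(2a(R)-C\sqrt\ell\,(g'-g)\big).$$
As $m\le L$, this proves (C.1).

**Step 5: conversion to a link.** Chain these constructions by scaled direct sums, as in Lemma 1. The result has violation at most $1$ on the port of the first interval. It has slack $\Gamma$ on the port of the last round of $W$, where
$$\ln\Gamma\ge2\sum_i(a(R_i)-\ell)-Cn\sqrt\ell .\tag{C.6}$$
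By (C.1) and (C.3), all its vectors have norm at most $B=e^{C\ell^2}$. By (C.5), $\|x_{k_1}\|\le Be^{-n^3}$.

Replace $x_k$ and $p_k$ by zero for $k\ge k_1$. Recompute all $u_k,y_k$ from $x_k=u_k+y_k$ and (1), now with the true $\lambda$. This gives a track. For $i<k_1$, the gaps change by at most $CB^2(\lambda+e^{-n^3})\le1$, where indices $j\ge k_1$ behave like $*$. If the triple at $i$ is zero, then $D_{ij}=p_j\ge0$.

Thus all violations are at most $2$. They occur only after the first round of $W$ and before $k_1$.

Let $s$ be the second step of $W$. The slow link from $s$ with $\nu=L^{-2}$ and $\tau=1$ has slack $cL^{-12}$ at all these times simultaneously. Add to it the track just constructed, with gaps scaled by $cL^{-12}/2$. The sum is a link from $s$ to the second step of the last round of $W$, with gain at least $cL^{-12}\Gamma/2$.

Since $W$ contains no amplifier, $\Gamma\le L^{44}$. Together with (C.6) and Step 1, this proves the lemma. ∎

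## Appendix D: Proof of Theorem 3

We may assume $\rho<1$. Repeating a schedule does not decrease its speed, so we may also assume that $nL$ divides $G$.

**Reduction to moderate rates.** Use the quadratics $\xi x^2/2$ with $\xi$ uniform on $[\lambda,(1+L^{-3})\lambda]$. For $h_k<\tau_0$ and large $\kappa$, we have $-\ln(1-h_k\xi)\le(1+2L^{-3})\lambda h_k$. For the other steps, use (2). Lemma 3 then gives
$$\kappa\ln(1/\rho)\le(1+2L^{-3})\sum_{k<N:\,h_k<\tau_0}h_k+32L^3S'\le\sum_{k<N:\,h_k<\tau_0}h_k+\frac GL .\tag{D.1}$$

Cut the period into blocks of $nL$ rounds. Call a block *tame* if $a(R)<T$ for each of its subintervals $R$. Let $\mathcal G_0$ be the set of rounds in tame blocks. By Lemmas 4 and 5, at most $G/L^2$ rounds lie outside $\mathcal G_0$. They contribute at most $\tau_0G/L$ to (D.1).

For $g\in\mathcal G_0$, put $\hat a_g=\max\{a_g,-T\}\in[-T,T]$. If a tame block has $j$ rounds with $a_g\le-T$, its other rounds form at most $j+1$ intervals. So $\hat a_g$ sums to at most $T$ over the block, and
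$$\sum_{g\in\mathcal G_0}\hat a_g\le50G/L .\tag{D.2}$$

Let $M$ count the rounds of $\mathcal G_0$ with $a_g<-2T$. Since $\eta^g\le1+e^{a_g/L}$, Taylor's formula gives, on $\mathcal G_0$,
$$L\eta^g\le2L+\hat a_g+\frac{\hat a_g^2}{2L}+\frac{T^3}{L^2}-\frac T2\,\mathbf 1[a_g<-2T].$$
Substituting this in (D.1),
$$\kappa\ln(1/\rho)-2GL\le\sum_{\mathcal G_0}\hat a_g+\frac1{2L}\sum_{\mathcal G_0}\hat a_g^2-\frac{TM}2+\frac{CG}L .\tag{D.3}$$
If the left side is nonpositive, the theorem holds. Otherwise, (D.2), (D.3) and $\hat a_g^2\le T^2$ imply
$$\sum_{\mathcal G_0}\hat a_g\ge-CG\ell^2/L,\qquad M\le CG\ell/L .\tag{D.4}$$

**The second moment.** Cut each tame block into windows of $n$ rounds. A window can fail the hypotheses of Lemma 6 in only two ways:

- It contains an amplifier.
- It, or the next $n^3$ rounds, includes a round outside $\mathcal G_0$ or a round counted by $M$.

By Lemma 4 and (D.4), such windows cover at most $CG\ell^4/L$ rounds.

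In every other window $W$, apply Lemma 6 twice. First use the single rounds with $a_g>\ell$. Then use the intervals that remain after deleting the rounds with $a_g<-\ell$. This gives
$$\sum_{W}(\hat a_g-\ell)_+\le Cn\sqrt\ell,\qquad\sum_{W}\max\{\hat a_g,-\ell\}\le Cn\sqrt\ell+\ell .$$
In the excluded windows, each of these summands is at most $T$. The identity
$$(|x|-\ell)_+=(x-\ell)_++\max\{x,-\ell\}-x$$
and (D.4) now yield $\sum_{\mathcal G_0}(|\hat a_g|-\ell)_+\le CG\sqrt\ell$.

Finally, $\hat a_g^2\le\ell^2+2T(|\hat a_g|-\ell)_+$, so
$$\sum_{\mathcal G_0}\hat a_g^2\le G\big(\ell^2+C\ell^{3/2}\big).$$
Insert this bound and (D.2) into (D.3), and divide by $2GL$. ∎
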